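\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\MSFE}{\mathrm{MSFE}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Forecasting with short panels: Attaining the oracle under feedback and
correlated heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study forecasting in dynamic panels with many units, $N$, and a fixed number
of periods, $T$. Each unit follows its own stable Gaussian vector
autoregression, so regressors are weakly exogenous and heterogeneity is
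correlated. Intercepts, dynamics, feedback, factor loadings, error covariances
and initial conditions all vary across units, with an unknown and unrestricted
joint distribution on a compact set. Once $T$ reaches an explicit threshold,
which is nine for a panel AR(1), the mean squared error of the nonparametric
empirical Bayes forecast is within $O(N^{-\gamma_T})$ of that of the best
forecast available to someone who knows this distribution. The exponent is
positive and at least $1-\kappa/T$, for a constant $\kappa$ that does not depend
on $T$. No forecast has an exponent above one. Thus, in large cross-sections, a
single feasible forecast matches or beats individual, pooled, fixed effects and
linear Bayes forecasts, and all their combinations, without $T\to\infty$.
Optimal combination weights can also be chosen with $T$ fixed.
\end{abstract}

\section{Introduction}

A forecaster with a short panel can estimate a separate model for each unit and
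accept the estimation error, or pool the units and accept the bias from
neglected heterogeneity. Pesaran, Pick and Timmermann (2024), henceforth PPT,
analyze this choice in the setting that matters for applications: lagged
dependent variables and other weakly exogenous regressors, with coefficients
that vary across units and are correlated with the regressors. They find that
none of the methods they consider is best everywhere, and that forecast
combinations and empirical Bayes forecasts do well most often. The theory behind
these two methods does not reach the case of interest, however. Estimation of
the combination weights requires $T\to\infty$, and the empirical Bayes weights
are derived for strictly exogenous regressors and uncorrelated heterogeneity.

In this paper, we ask whether the trade-off can be resolved optimally with $T$
fixed. The benchmark is the oracle forecast, the conditional mean of the outcome
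given the data and the true cross-sectional distribution of all parameters. With
random coefficients, no forecast has a lower mean squared forecast error (MSFE).
The excess MSFE of a forecast over the oracle is its regret.

We begin with a model in which each unit's outcome and regressors follow a
Gaussian vector autoregression (VAR) of any fixed order and dimension. Every
parameter is unit-specific. We estimate the joint distribution of the parameters
by nonparametric maximum likelihood and use the implied posterior mean forecast.
Our main result is that, for every fixed $T$ at or above an explicit threshold,
the regret is of order $N^{-\gamma_T}$, with $\gamma_T>0$ and
$\gamma_T\ge 1-\kappa/T$. The bound is uniform over the parameter distribution.
It therefore covers homogeneous panels, latent groups, continuous heterogeneity
and any dependence between a unit's coefficients and its regressor process.

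We next show that regret cannot fall faster than $1/N$, so the minimax exponent
lies between $1-\kappa/T$ and one. Some lower limit on $T$ is needed, since with
$T=1$ regret can fall only logarithmically. Finally, we show that the MSFE of
any forecasting rule with bounded fourth moments can be estimated with $T$
fixed. This includes the rules among which PPT choose their weights.

The difficulty is that the forecast concerns a date at which no unit has been
observed. The cross-section reveals the density of the first $T$ periods quickly
but the parameter distribution only slowly, so the forecast has to be recovered
from that density. In static normal models this is done by Tweedie's formula. In
an autoregression the coefficients are obtained from the natural parameters by
spectral factorization, and differentiating the density does not deliver them
directly. We show that spectral factorization is, to high accuracy, a Laplace
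transform over the cone of autocovariance sequences. We then show that paths of
length $T$ generate this cone up to an error of order $T^{-2}$. Analytic
continuation across the remaining gap costs $O(1/T)$ in the exponent.

Our assumptions are not nested with those of PPT, who allow non-Gaussian errors
and leave the regressor process unspecified. Some structure is needed for a
result of this kind. Under conditional mean restrictions alone, even average
coefficients are not point identified with $T$ fixed (Chamberlain, 2022; Lee,
2026).

\paragraph*{Related literature}
The closest work is Song, Lee and Ng (2026). They apply nonparametric maximum
likelihood to a Gaussian panel with heterogeneous intercepts, slopes, variances
and AR(1) error dynamics, and prove that regret tends to zero. They take the
covariates to be exogenous and independent of the coefficients, and for
identification they assume that the variance and persistence parameters have
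finite support. Their result does not give a rate. We obtain a rate, allow
feedback and correlated heterogeneity, and need no finite support, although we
do assume a compact parameter space.

Liu, Moon and Schorfheide (2020) prove ratio optimality of empirical Bayes
forecasts with a common autoregressive coefficient; see also Gu and Koenker
(2017) and Liu (2023). Giacomini, Lee and Sarpietro (2026) study shrinkage
weights based on a unit's own history. Adusumilli, Gu and Tao (2026) obtain
regret bounds for normal means with adaptively collected data. Pesaran and Yang
(2024) and Tang and Yu (2026) identify features of the distribution of
autoregressive coefficients with $T$ fixed, the latter by using strictly
exogenous covariates. To our knowledge, no rate of convergence to the oracle
forecast has been established for short panels with heterogeneous dynamics.

The estimator is due to Kiefer and Wolfowitz (1956), and the empirical Bayes
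approach to Robbins (1956). The strategy of passing from a Hellinger bound to a
regret bound follows Jiang and Zhang (2009); see Soloff, Guntuboyina and Sen
(2025) for the multivariate case. Our Hellinger bound is a standard argument in
the style of Ghosal and van der Vaart (2001) and Zhang (2009). Ho (2026) obtains
nearly parametric regret for serially independent observations with unknown
means and variances. Building on Cressie and Borkent (1986), he recovers the
variance by integrating the marginal density along the sum of squares. Our
Lemma~\ref{lem:laplace} is a dynamic, matrix-valued counterpart of that idea.

\paragraph*{Outline}
Section~\ref{sec:setup} gives the model and assumptions.
Section~\ref{sec:theory} states the upper and lower bounds and the inequality on
which the upper bound rests. Section~\ref{sec:comb} treats forecast
combinations, and Section~\ref{sec:concl} concludes. All proofs are in the
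appendix.

\section{Setup and assumptions}\label{sec:setup}

\subsection{Panel regression model}

Let $z_{it}=(y_{it},x_{i,t+1}')'\in\R^d$ collect the outcome of unit $i$ at date
$t$ and the predictors that become known at that date. For $i=1,\dots,N$ and
$t\ge1$,
\begin{equation}\label{eq:var}
z_{it}=a_i+D_if_t+\sum_{j=1}^pA_{ij}z_{i,t-j}+u_{it},
\end{equation}
where $p\ge1$ and $f_t$ is a vector of $k\ge0$ observed common regressors, known
at date $t-1$. The first row of \eqref{eq:var} is the regression studied by PPT,
\begin{equation*}
y_{it}=\theta_i'w_{it}+\varepsilon_{it},\qquad
w_{it}=(1,f_t',z_{i,t-1}',\dots,z_{i,t-p}')'.
\end{equation*}
The other rows describe the predictors. These may respond to past outcomes, and
their innovations may be correlated with $\varepsilon_{it}$, in a different way
for each unit. We observe the paths
$z_i=(z_{i,1-p}',\dots,z_{iT}')'\in\R^M$, with $M=d(T+p)$, and forecast
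$y_{i,T+1}$.

\paragraph*{Notation}
We write $|\cdot|$ for the Euclidean (Frobenius) norm, $\|\cdot\|$ for the
operator norm, and $\ip{U}{V}=\tr(U'V)$. Let $B_0=I$, $B_j=-A_j$ for
$1\le j\le p$, $B_j=0$ otherwise, and $B(\zeta)=\sum_jB_j\zeta^j$. Put
$q=1+k(p+1)$ and $\bar f_t=(1,f_t',\dots,f_{t+p}')'\in\R^q$. The letters $C$ and
$c$ denote positive constants that may change from line to line. They may depend
on $T$ and on other fixed quantities, but never on $N$ or on the distribution of
the parameters. Constants that are free of $T$ are identified as such.

\subsection{Assumptions}

Let $\vartheta_i=(a_i,D_i,A_{i1},\dots,A_{ip},\Sigma_i,\mu_{0i},\Sigma_{0i})$
denote all parameters of unit $i$.

\begin{assumption}\label{ass:gauss}
Given $\vartheta_i$, the initial values $(z_{i,1-p}',\dots,z_{i0}')'$ are
$\mathrm N(\mu_{0i},\Sigma_{0i})$, and the $u_{it}$, $t\ge1$, are iid
$\mathrm N(0,\Sigma_i)$ and independent of the initial values.
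\end{assumption}

\begin{assumption}\label{ass:compact}
$\vartheta_i$ lies in a known compact set $\Theta$. At every point of $\Theta$,
$\Sigma$ and $\Sigma_0$ are positive definite and $\det B(\zeta)\ne0$ for
$|\zeta|\le1$.
\end{assumption}

\begin{assumption}\label{ass:indep}
Units are independent, and $\vartheta_i$ has an unknown distribution $G_i$ on
$\Theta$.
\end{assumption}

\begin{assumption}\label{ass:factor}
The $f_t$ are nonrandom. Any $q$ of the vectors
$\bar f_1,\dots,\bar f_{T-p}$ whose dates are pairwise more than $p$ apart are
linearly independent.
\end{assumption}

We write $G=N^{-1}\sum_iG_i$. The \emph{random coefficient case} is $G_i=G$ for
all $i$. Fixed, arbitrary parameters correspond to point masses $G_i$. Nothing
restricts the dependence among the components of $\vartheta_i$, and the process
need not start from its stationary distribution.

Assumption~\ref{ass:factor} is empty when $k=0$. If the common regressors are
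random and independent of the other primitives, we condition on them. The rank
condition then holds almost surely whenever their path has a density. Observed
factors can thus generate strong cross-sectional dependence.

Our results hold for $T\ge T_0$, where
\begin{equation}\label{eq:T0}
T_0=2p+d\{2p+1+(q+1)(p+1)\}.
\end{equation}
For a panel AR(1), $T_0=9$. For an outcome and one predictor in a VAR(1), which
is the form of the Monte Carlo design of PPT, $T_0=16$.

\section{Theoretical results on forecasting performance}\label{sec:theory}

\subsection{Forecasts based on nonparametric empirical Bayes estimation}

Let $\varphi_\vartheta(z)$ be the Gaussian density of a path, and let
$\varphi_G=\int\varphi_\vartheta\,dG$. For a function $\xi$ of the parameters,
its posterior mean under $G$ is
\[
\xi_G(z)=\frac{\int\xi(\vartheta)\varphi_\vartheta(z)\,dG(\vartheta)}{\varphi_G(z)}.
\]
Let $\hat G$ be any measurable choice of a distribution on $\Theta$ for which
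$\sum_i\log\varphi_{\hat G}(z_i)$ is within one of its supremum over all such
distributions. The oracle and feasible forecasts are
\begin{equation}\label{eq:forecasts}
y^*_{i,T+1}=\theta_G(z_i)'w_{i,T+1},\qquad
\hat y_{i,T+1}=\theta_{\hat G}(z_i)'w_{i,T+1}.
\end{equation}
The feasible forecast involves no bandwidth, bias correction or sample split.

A \emph{rule} is a function $g$ that maps a unit's own path into a forecast. Its
MSFE, averaged over the units, is
\begin{equation}\label{eq:msfe}
\MSFE(g;G)=\iint\bigl\{(g(z)-\theta'w_{T+1})^2+\Sigma_{11}\bigr\}
\varphi_\vartheta(z)\,dz\,dG(\vartheta),
\end{equation}
and the oracle minimizes it. We call $\xi$ \emph{regular} if it is a polynomial
in the entries of $a$, $D$, $A_1,\dots,A_p$, $\Sigma$ and $B(1)^{-1}$. Regression
coefficients, error variances, reduced-form impulse responses and the long-run
effects $B(1)^{-1}D$ are all regular.

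\begin{proposition}\label{prop:main}
Suppose that Assumptions \ref{ass:gauss}--\ref{ass:factor} hold. There are
constants $\gamma_0>0$ and $\kappa<\infty$, depending only on $(d,p,k,\Theta)$,
such that the following holds for every $T\ge T_0$, every $N\ge2$ and all
$G_1,\dots,G_N$, with
\[
\gamma_T=\max\{\gamma_0,\;1-\kappa/T\}.
\]
\begin{enumerate}
\item[(a)] For every regular $\xi$,
\[
N^{-1}\sum_{i=1}^N\E\Bigl[(1+|z_i|^2)\{\xi_{\hat G}(z_i)-\xi_G(z_i)\}^2\Bigr]
\le CN^{-\gamma_T}.
\]
\item[(b)] In the random coefficient case,
\[
N^{-1}\sum_{i=1}^N\E(y_{i,T+1}-\hat y_{i,T+1})^2
\le\inf_{\tilde y}N^{-1}\sum_{i=1}^N\E(y_{i,T+1}-\tilde y_{i})^2+CN^{-\gamma_T},
\]
where the infimum is over all forecasts $\tilde y_i$ that are functions of the
entire observed panel and of $G$.
\item[(c)] For arbitrary $G_1,\dots,G_N$, including fixed parameters,
\[
N^{-1}\sum_{i=1}^N\E(y_{i,T+1}-\hat y_{i,T+1})^2
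\le\inf_g\MSFE(g;G)+CN^{-\gamma_T/2}.
\]
\end{enumerate}
\end{proposition}

The comparison in part (b) includes every method considered by PPT, with any
choice of weights. The individual forecast does not improve as $N$ grows. More
generally, a method whose large-$N$ limit is a rule other than the oracle has a
regret that stays positive, and \eqref{eq:forecasts} is eventually strictly more
accurate. The conditional mean of $y_{i,T+h}$ given $(\vartheta_i,z_i)$ is affine
in $z_i$ with regular coefficients. Parts (b) and (c) therefore extend, with the
same proof, to any fixed horizon $h$ for which the common regressors are known.

\subsubsection*{Lower bounds}

In the random coefficient case, define the minimax regret
\[
\mathcal R_{N,T}=\inf_{\tilde y}\sup_G
N^{-1}\sum_{i=1}^N\E(\tilde y_i-y^*_{i,T+1})^2,
\]
where $\tilde y_i$ now ranges over functions of the observed panel alone.

\begin{proposition}\label{prop:lower}
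\begin{enumerate}
\item[(a)] If $\Theta$ contains a line segment along which only the first
element of $a$ varies, then $\mathcal R_{N,T}\ge c/N$ for every $T$.
\item[(b)] Let $d=p=T=1$ and $k=0$. If $\Theta$ contains all points with
$A_1=0$, $|a|\le1$, $1\le\Sigma\le2$, $\mu_0=0$ and $\Sigma_0=1$, then
$\mathcal R_{N,1}\ge c/(\log N)^2$ for large $N$.
\end{enumerate}
\end{proposition}

For $T\ge T_0$ and $\Theta$ as in part (a), Propositions~\ref{prop:main}
and~\ref{prop:lower} give
\[
cN^{-1}\le\mathcal R_{N,T}\le CN^{-1+\kappa/T}.
\]
The lower bound arises already from a single unknown intercept common to all
units. Allowing arbitrary heterogeneity in every parameter costs at most
$\kappa/T$ in the exponent.

\subsection{From the observed density to the forecast}\label{sec:key}

For a finitely supported sequence $x=(x_t)_{t\in\mathbb Z}$ in $\R^d$, let
\[
S(x)=(S_h(x))_{|h|\le p},\qquad S_h(x)=\sum_tx_{t+h}x_t'.
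\]
This belongs to the Euclidean space
$\cV=\{(s_h)_{|h|\le p}:s_h\in\R^{d\times d},\ s_{-h}=s_h'\}$, with inner
product $\ip{\Gamma}{s}=\sum_h\ip{\Gamma_h}{s_h}$. Extend a path $z$ by zeros
outside the dates $1-p,\dots,T$, and let $\partial z$ denote its first $p$ and
last $p$ values. With $\Omega=\Sigma^{-1}$, define
\begin{gather*}
\Gamma_h=\tfrac12\sum_jB_j'\Omega B_{j+h},\qquad
b=\bigl(B(1)'\Omega a,\;B_0'\Omega D,\dots,B_p'\Omega D\bigr)\in\R^{d\times q},\\
m(z)=\sum_{t=1}^{T-p}z_t\bar f_t'.
\end{gather*}
Then, for some positive function $\rho_\vartheta$,
\begin{equation}\label{eq:lik}
\varphi_\vartheta(z)=\rho_\vartheta(\partial z)
\exp\{-\ip{\Gamma}{S(z)}+\ip{b}{m(z)}\}.
\end{equation}
To see this, put $e_t=\sum_jB_jz_{t-j}$. We have
$\frac12\sum_{t\in\mathbb Z}e_t'\Omega e_t=\ip{\Gamma}{S(z)}$, and the terms with
$t\le0$ or $t>T$ involve only $\partial z$. In
$\sum_{t=1}^Te_t'\Omega(a+Df_t)$, the coefficient of $z_t$ is $b\bar f_t$ for
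$1\le t\le T-p$, and the other terms involve only $\partial z$.

In the AR(1) model with coefficient $\beta$ and variance $\sigma^2$,
$2\Gamma_0=(1+\beta^2)/\sigma^2$ and $2\Gamma_1=-\beta/\sigma^2$. These are
unchanged when $(\beta,\sigma^2)$ is replaced by $(1/\beta,\sigma^2/\beta^2)$.
Recovering $\beta$ from $\Gamma$ thus means selecting the stable spectral factor.

For two distributions $G$ and $\tilde G$ on $\Theta$, write
\[
H^2=H(G,\tilde G)^2=\int\bigl(\sqrt{\varphi_G}-\sqrt{\varphi_{\tilde G}}\bigr)^2dz,
\qquad\bar\varphi=\varphi_G+\varphi_{\tilde G},\qquad
d\nu_z=\frac{\varphi_\vartheta(z)}{\bar\varphi(z)}\,d(G-\tilde G).
\]
The signed measure $\nu_z$ has total variation at most one. The next result says
that distributions that are hard to distinguish from $T$ periods of data have
nearly the same posterior means.

\begin{proposition}\label{prop:key}
Suppose that Assumptions \ref{ass:gauss}, \ref{ass:compact} and \ref{ass:factor}
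hold. There is a constant $\kappa_1>0$, depending only on $(d,p,k,\Theta)$, with
the following property. For every $T\ge T_0$, regular $\xi$, $r>0$ and
$\alpha\in(0,1)$ there is $C$ such that
\begin{equation}\label{eq:key}
\Bigl|\int\xi\,d\nu_z\Bigr|\le e^{CL/\log L}
\left[\Bigl(\frac{H}{\sqrt{\bar\varphi(z)}}+e^{-L}\Bigr)^{1-\alpha}
\exp\Bigl(\frac{\kappa_1rL}{\alpha T^2}\Bigr)+e^{-rL}\right]
\end{equation}
for all $G$ and $\tilde G$, all $L\ge C$ and all $z$ with $|z|^2\le rL$.
\end{proposition}

We apply this with $L=\log N$. The two losses in the exponent are of order
$\alpha$ and $1/(\alpha T^2)$, and $\alpha=1/T$ balances them. Because
\eqref{eq:key} holds at each $z$ and for all $\tilde G$, the same data can be
used to estimate $G$ and to form the forecasts.

\section{Forecast combinations}\label{sec:comb}

A forecaster may prefer a simple combination to \eqref{eq:forecasts}. The fitted
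distribution can then be used to choose the weights. For a constant $c_4$, let
$\mathcal G$ be the class of rules with
$\sup_{\vartheta\in\Theta}\int g^4\varphi_\vartheta\,dz\le c_4$.

\begin{proposition}\label{prop:comb}
Under the conditions of Proposition~\ref{prop:main}:
\begin{enumerate}
\item[(a)] For every regular $\xi$,
$\E\bigl(\int\xi\,d\hat G-\int\xi\,dG\bigr)^2\le CN^{-\gamma_T}$.
\item[(b)] $\E\sup_{g\in\mathcal G}\{\MSFE(g;\hat G)-\MSFE(g;G)\}^2\le CN^{-\gamma_T}$.
\end{enumerate}
\end{proposition}

Part (a) covers the mean and covariance matrix of $\theta_i$ and the average
long-run effects. These are the targets of the mean group and Bayes estimators
of Pesaran and Smith (1995) and Hsiao, Pesaran and Tahmiscioglu (1999), which
rely on large $T$. Here $T$ is fixed.

For part (b), note that each forecast considered by PPT is a rule once its
cross-sectional ingredients, such as the pooled coefficients and the weights,
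are held fixed. An example is
\[
g_{\omega,\tilde\theta}(z_i)=\{\omega\hat\theta_i+(1-\omega)\tilde\theta\}'w_{i,T+1},
\qquad0\le\omega\le1,\quad|\tilde\theta|\le C,
\]
where $\hat\theta_i$ is the least squares estimator for unit $i$. These rules lie
in $\mathcal G$, for a suitable $c_4$, provided the individual forecast has
bounded fourth moments. This proviso is similar to the moment conditions in PPT.
Minimizing $\MSFE(g;\hat G)$ over any subset of $\mathcal G$ gives a rule for
which $\MSFE(g;G)$ is within $O_p(N^{-\gamma_T/2})$ of the best in that subset.
In our model, therefore, choosing the weights requires neither the jackknife nor
$T\to\infty$.

\section{Conclusion}\label{sec:concl}

In Gaussian dynamic panels, weak exogeneity and correlated heterogeneity do not
prevent optimal forecasting with a fixed number of periods. One feasible
forecast approaches the oracle at a polynomial rate in $N$, uniformly over the
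form of the heterogeneity, and the exponent is within $\kappa/T$ of the best
possible.

The result has limits. We do not know whether the loss $\kappa/T$ can be
removed, and we do not claim that $T_0$ is minimal. The constant $\kappa$ grows
as roots approach the unit circle, and for $T\le\kappa$ we prove only that the
exponent is positive. Gaussian errors and linear feedback are used in an
essential way. Finally, we have neither analyzed the computation of $\hat G$ nor
run simulations. The bounds concern rates and do not say how large $N$ must be
before \eqref{eq:forecasts} overtakes simpler methods.

\appendix
\section*{Mathematical appendix}

Let $J\in\cV$ have $J_0=I$ and $J_h=0$ for $h\neq0$, and put
$\tau(s)=\ip{J}{s}=\tr s_0$, so that $\tau(S(x))=|x|^2$. Let $\cK$ be the closed
convex cone generated by the $S(x)$. For $\Gamma\in\cV$, define
\[
\lambda(\Gamma)=\inf_{|x|=1}\ip{\Gamma}{S(x)},\qquad
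\cP=\{\Gamma\in\cV:\lambda(\Gamma)>0\}.
\]
The function $\lambda$ is concave, positively homogeneous and finite, and
$\lambda(\Gamma+\delta J)=\lambda(\Gamma)+\delta$. So $\cP$ is an open convex
cone whose closure is the dual of $\cK$, and the dual of $\cP$ is $\cK$. For
$s\in\cK$ we have $|s_h|\le\tau(s)$ and
$\ip{\Gamma}{s}\ge\lambda(\Gamma)\tau(s)$. By Parseval's identity and
Assumption~\ref{ass:compact}, there are $\lambda_0,\Lambda>0$, free of $T$, with
\[
\lambda(\Gamma(\vartheta))\ge2\lambda_0,\qquad
0<\ip{\Gamma(\vartheta)}{J}\le\Lambda\qquad\text{for all }\vartheta\in\Theta.
\]
The matrix $b$ is bounded on $\Theta$, and $\log\varphi_\vartheta$ is a quadratic
polynomial in $z$ with coefficients bounded on $\Theta$.

\section{Lemmas}

\begin{lemma}\label{lem:hell}
\begin{enumerate}
\item[(a)] There is $c_1\in(0,1]$, depending only on $(d,p,\Theta)$, such that
$\int_{|z|^2>x}(1+|z|^2)\varphi_\vartheta\,dz\le Ce^{-c_1x}$ for all $x\ge0$ and
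$\vartheta\in\Theta$.
\item[(b)] With $\epsilon_N^2=C(\log N)^{M+1}/N$ and $C$ large enough,
$\Pr\{H(G,\hat G)>\epsilon_N\}\le CN^{-2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $t\ge1$, the centered path is obtained by applying the filter
$B(\zeta)^{-1}$ to the innovations and to $p$ bounded linear functions of the
centered initial values. The filter has norm at most
$\max_{|\zeta|\le1}\|B(\zeta)^{-1}\|$. Hence the largest eigenvalue of the
covariance matrix of $z$ is bounded uniformly in $\vartheta$ and $T$. The mean of
$z$ is bounded by $C$. So $\int e^{2c_1|z|^2}\varphi_\vartheta\,dz\le C$ for a
small $c_1$ free of $T$, which gives (a).

(b) Let $L=\log N$ and $\mathcal B=\{|z|^2\le3L/c_1\}$. By (a), all $z_i$ lie in
$\mathcal B$ except with probability $CN^{-2}$. On $\mathcal B$,
$|\log\varphi_\vartheta|\le C_1L$ for some $C_1$. Put $\epsilon=e^{-C_1L}/N$.
Truncating the exponential series after $CL$ terms shows that each
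$\varphi_\vartheta$, and hence each mixture, is within $\epsilon/4$ on
$\mathcal B$ of a polynomial of degree at most $CL$. These polynomials form a
bounded subset, in the supremum norm on $\mathcal B$, of a space of dimension at
most $CL^M$. By a volume comparison, the mixtures have an $\epsilon$-net in this
norm that consists of mixtures and has at most $\exp(CL^{M+1})$ elements.

Let $G^\circ$ be an element of the net nearest to $\hat G$. Then
$|\varphi_{G^\circ}/\varphi_{\hat G}-1|\le1/N$ on $\mathcal B$, so
$H(G^\circ,\hat G)\le C/N$ by (a). If all $z_i\in\mathcal B$, the definition of
$\hat G$ gives
$\prod_i\varphi_{G^\circ}(z_i)/\varphi_G(z_i)\ge e^{-1}(1-1/N)^N\ge e^{-3}$. For a
fixed $G^\circ$, Markov's inequality and the inequality between geometric and
arithmetic means bound the probability of this event by
\[
e^{3/2}\prod_{i}\int\sqrt{\varphi_{G^\circ}/\varphi_G}\;\varphi_{G_i}\,dz
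\le e^{3/2}\Bigl(\int\sqrt{\varphi_{G^\circ}\varphi_G}\,dz\Bigr)^N
\le e^{3/2}e^{-NH(G,G^\circ)^2/2}.
\]
A union bound over the elements of the net with $H(G,G^\circ)>\epsilon_N/2$
completes the proof.
\end{proof}

\begin{lemma}\label{lem:point}
For each $r>0$ there is $C$ such that, for all $G$, $\tilde G$, $L\ge1$ and
$|z|^2\le rL$,
\[
|\varphi_G(z)-\varphi_{\tilde G}(z)|\le
CL^C\bigl\{H\sqrt{\bar\varphi(z)}+e^{-L}\bar\varphi(z)\bigr\}.
\]
\end{lemma}

\begin{proof}
For $v\in\mathbb C^M$ with $\max_j|v_j|\le2$, we have
$|\log\varphi_\vartheta(z+v/\sqrt L)-\log\varphi_\vartheta(z)|\le C$. Hence the
entire function
$F(v)=(\varphi_G-\varphi_{\tilde G})(z+v/\sqrt L)/\bar\varphi(z)$ is bounded by
$C$ on this polydisc, and $\bar\varphi(z+v/\sqrt L)\le C\bar\varphi(z)$ for
$v\in[-1,1]^M$. By Cauchy's inequalities, the Taylor polynomial $P$ of $F$ of
degree $n=\lceil2L\rceil$ satisfies $|F-P|\le C2^{-n}\le Ce^{-L}$ on $[-1,1]^M$.
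Expanding $P$ in products of Legendre polynomials gives
$|P(0)|\le(n+1)^M\|P\|_{L^2([-1,1]^M)}$. Finally,
\[
\|F\|_{L^2([-1,1]^M)}^2\le\frac{CL^{M/2}}{\bar\varphi(z)}
\int\frac{(\varphi_G-\varphi_{\tilde G})^2}{\bar\varphi}
\le\frac{CL^{M/2}H^2}{\bar\varphi(z)}.
\]
Since $F(0)=P(0)$, the result follows.
\end{proof}

The next lemma uses the Paley--Wiener theorem for tubes (Stein and Weiss, 1971,
Chapter III, Theorem 3.1) in the following form. If $U$ is holomorphic on
$\cP+\mathrm i\cV$ and
$\sup_{X\in\cP}\int_\cV|U(X+\mathrm iY)|^2dY=K^2<\infty$, then
$U(\Gamma)=\int_\cK e^{-\ip{\Gamma}{s}}\beta(s)\,ds$ for a function
$\beta\in L^2(\cK)$ with $\|\beta\|_2\le CK$. Here the pairing is extended
bilinearly.

\begin{lemma}\label{lem:laplace}
Every regular $\xi$ is a finite sum
$\xi(\vartheta)=\sum_j\Phi_j(\Gamma)\,b^{(j)}$, where the $b^{(j)}$ are monomials
in the entries of $b$ and each $\Phi=\Phi_j$ has the following property. For all
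large $L$ there is a function $\beta_L$ on
$\cK(L)=\{s\in\cK:\tau(s)\le L/\lambda_0\}$ such that
\[
\int_{\cK(L)}|\beta_L|\,ds\le CL^C,\qquad
\sup_{\vartheta\in\Theta}\Bigl|\Phi(\Gamma)-\int_{\cK(L)}
e^{-\ip{\Gamma}{s}}\beta_L(s)\,ds\Bigr|\le CL^Ce^{-L}.
\]
\end{lemma}

\begin{proof}
Call a function $\Phi$ \emph{admissible} if it is holomorphic on
$\cP+\mathrm i\cV$ and, for some integer $n_0\ge0$,
\[
|\Phi(\Gamma)|\le C\{1+|\Gamma|+1/\lambda(\operatorname{Re}\Gamma)\}^{n_0}.
\]
Sums and products of admissible functions are admissible, as are the entries of
$\Gamma$.

\emph{Step 1: the parameters are polynomials in $b$ with admissible
coefficients.} For $\Gamma=X+\mathrm iY$ with $X\in\cP$, let $\mathbf T(\Gamma)$
be the block Toeplitz operator on $\ell^2(\mathbb N;\mathbb C^d)$ with blocks
$2\Gamma_{j-l}$, $j,l\ge1$. The operators $\mathbf T(X)$ and $\mathbf T(Y)$ are
self-adjoint, and $\mathbf T(X)\succeq2\lambda(X)I$. So $\mathbf T(\Gamma)$ is
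invertible, and its inverse $V$ is holomorphic in $\Gamma$ with norm at most
$1/(2\lambda(X))$. The entries of the blocks $V_{jl}$ are therefore admissible.
Next let $\Gamma^+=\sum_h\Gamma_h$. Taking $x$ constant on a long interval in the
definition of $\lambda$ shows that $X^+\succeq\lambda(X)I$. Since $Y^+$ is
symmetric, the entries of $(\Gamma^+)^{-1}$ are also admissible.

Now let $\Gamma=\Gamma(\vartheta)$. Then
$\mathbf T(\Gamma)=\mathbf B'(I\otimes\Omega)\mathbf B$, where $\mathbf B$ is
lower triangular with blocks $B_{j-l}$. By stability, $\mathbf B$ has a bounded
lower triangular inverse with blocks $\Psi_{j-l}$, where
$\sum_j\Psi_j\zeta^j=B(\zeta)^{-1}$. Hence $V_{j+1,1}=\Psi_j\Sigma$, and in
particular $\Sigma=V_{11}$. Deleting the first block row and column of
$\mathbf T(\Gamma)$ leaves $\mathbf T(\Gamma)$ again, so the Schur complement
formula gives
\[
\Omega=V_{11}^{-1}=2\Gamma_0-4\sum_{j,l=1}^p\Gamma_{-j}V_{jl}\Gamma_l.
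\]
Next, $\Psi_j=V_{j+1,1}\Omega$ and $A_j=\Psi_j-\sum_{l=1}^{j-1}A_l\Psi_{j-l}$.
Since $2\Gamma^+=B(1)'\Omega B(1)$, we also have
\[
B(1)^{-1}=(2\Gamma^+)^{-1}B(1)'\Omega,\qquad
a=B(1)(2\Gamma^+)^{-1}b_{[1]},\qquad D=\Sigma b_{[2]},
\]
where $b_{[1]}$ is the first column of $b$ and $b_{[2]}$ the next $k$ columns.
Thus every regular $\xi$ has the stated form with admissible $\Phi_j$.

\emph{Step 2: Laplace representation.} Let $\Phi$ be admissible. The $S(x)$ span
$\cV$, so we can choose a basis $s^1,\dots,s^\ell$ of $\cV$ inside $\cK$. For
$\operatorname{Re}w\ge0$, put $\chi(w)=1-\{w/(1+w)\}^n$. Since $|w/(1+w)|\le1$, we
have $|\chi(w)|\le n/|1+w|$. On $\cP+\mathrm i\cV$, define
\[
U(\Gamma)=\Phi(\Gamma+J/L)\prod_{j=1}^\ell\chi(w_j)^{n_0+1},\qquad
w_j=\ip{\Gamma+J/L}{s^j}.
\]
Here $\operatorname{Re}w_j\ge0$, so $|1+w_j|\ge\max(1,|w_j|)$, and therefore
$|\Phi(\Gamma+J/L)|\le CL^{n_0}\prod_j|1+w_j|^{n_0}$. It follows that
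\[
|U(\Gamma)|\le CL^{n_0}n^{\ell(n_0+1)}\prod_j\{1+(\operatorname{Im}w_j)^2\}^{-1/2}.
\]
The numbers $\ip{\Gamma(\vartheta)}{s^j}$ lie in a fixed interval $[0,C]$. We can
thus choose $n\le CL$ such that $|1-\chi|\le e^{-L}$ at all of them. With this
choice, the Paley--Wiener theorem represents $U$ by a function $\beta$ with
$\|\beta\|_2\le CL^C$.

For $L\ge2/\lambda_0$, evaluate the representation at
$\Gamma(\vartheta)-J/L\in\cP$. This gives, uniformly on $\Theta$,
\[
\Phi(\Gamma)=\int_\cK e^{-\ip{\Gamma}{s}}e^{\tau(s)/L}\beta(s)\,ds+O(e^{-L}).
\]
The exponential factor is at most $e^{-3\lambda_0\tau(s)/2}$, and
$\int_\cK e^{-\lambda_0\tau(s)}ds<\infty$. By the Cauchy--Schwarz inequality, the
region $\tau(s)>L/\lambda_0$ contributes at most $CL^Ce^{-L}$. On $\cK(L)$, set
$\beta_L(s)=e^{\tau(s)/L}\beta(s)$. The bound on $\int|\beta_L|$ holds because
$e^{\tau(s)/L}\le e^{1/\lambda_0}$ there and $\cK(L)$ has volume $CL^\ell$.
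\end{proof}

\begin{lemma}\label{lem:range}
There is $\kappa_0$, depending only on $(d,p,k)$, with the following property.
Let $T\ge T_0$, $z\in\R^M$, $s\in\cK$, $R>0$ and
\[
\delta\ge R^2+\kappa_0\{|z|^2+\tau(s)\}/T^2.
\]
Then there is a cube in $\R^{d\times q}$ with side $cR$ such that, for every $v$
in the cube, some path $\tilde z\in\R^M$ satisfies
\[
\partial\tilde z=\partial z,\qquad S(\tilde z)=S(z)+s+\delta J,\qquad
m(\tilde z)=m(z)+v.
\]
\end{lemma}

\begin{proof}
In Steps 1 and 2, constants depend only on $(d,p,k)$.

\emph{Step 1: short sequences nearly generate $\cK$.} For $n\ge p+1$, let
$\cK_n$ be the set of finite sums of $S(x)$ with $x$ supported on $n$ consecutive
dates. This is the image of the positive semidefinite matrices of order $nd$
under the linear map that sums along block diagonals. The map takes the trace to
$\tau$, so $\cK_n$ is a closed convex cone. For $n=p+1$, the map sends the
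symmetric matrices onto $\cV$ and sends $I/(p+1)$ to $J$. Hence $J$ is interior to
$\cK_{p+1}\subset\cK_n$, and $e+\delta J\in\cK_n$ whenever $e\in\cV$ and
$\delta\ge C|e|$.

Let $\chi_t$ be proportional to $\sin\{\pi t/(n+1)\}$ for $1\le t\le n$ and zero
otherwise, with $\sum_t\chi_t^2=1$. Put $k_h=\sum_t\chi_{t+h}\chi_t$. Then
$0\le1-k_h=\frac12\sum_t(\chi_{t+h}-\chi_t)^2\le C/n^2$ for $|h|\le p$. For any
finitely supported $x$,
\[
\sum_jS\bigl((\chi_{t-j}x_t)_t\bigr)=(k_hS_h(x))_{|h|\le p}\in\cK_n.
\]
By closedness, $(k_hs_h)_h\in\cK_n$ for every $s\in\cK$, and this element differs
from $s$ by at most $C\tau(s)/n^2$. We conclude that
\begin{equation}\label{eq:short}
s+e+\delta J\in\cK_n\quad\text{if }s\in\cK,\ e\in\cV\text{ and }
\delta\ge C\{\tau(s)/n^2+|e|\}.
\end{equation}

Moreover, $d$ summands suffice for any element of $\cK_n$. Indeed,
$\sum_lS(x^l)$ lists autocovariances of the $d$-variate process
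$\sum_l\sum_jx^l_j\epsilon^l_{t-j}$, where the $\epsilon^l$ are independent scalar
white noises with unit variance. Its autocovariances vanish beyond lag $n-1$. Its
Wold representation is therefore a moving average of order $n-1$ in at most $d$
orthonormal innovations. The columns of the coefficient matrices give the $d$
sequences.

\emph{Step 2: clearing a window in the path.} Let
$n=p+1+\lfloor(T-T_0)/(2d)\rfloor$, so that $n\ge cT$. Let $\mathcal W$ be an
interval of
\[
p+d(n+p)+d(q+1)(p+1)
\]
dates in the middle of $\{1,\dots,T-p\}$. By \eqref{eq:T0} it fits, and it leaves
at least $\lfloor(T-T_0)/4\rfloor$ dates on each side. Let $\psi_t$ equal $0$ for
$t\le0$ and $t>T-p$, equal $\pi/2$ on $\mathcal W$, and be linear in between. Then
$|\psi_{t+1}-\psi_t|\le C/T$. Put $z^0_t=z_t\cos\psi_t$ and $z^1_t=z_t\sin\psi_t$.
The path $z^0$ vanishes on $\mathcal W$ and has $\partial z^0=\partial z$. Also,
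\[
S_h(z^0)+S_h(z^1)=\sum_t\cos(\psi_{t+h}-\psi_t)\,z_{t+h}z_t'.
\]
Hence $e=S(z)-S(z^0)-S(z^1)$ satisfies $|e|\le C|z|^2/T^2$. (This is a discrete
form of the IMS localization formula; see Cycon et al., 1987.) If $\kappa_0$ is
large enough, \eqref{eq:short} applies to $S(z^1)+s\in\cK$ and gives
\[
S(z^1)+s+e+(\delta-R^2)J=\sum_{l=1}^dS(x^l),
\]
with each $x^l$ supported on $n$ consecutive dates.

\emph{Step 3: filling the window.} Let $\tilde z=z^0$ outside $\mathcal W$. Fill
$\mathcal W$ with $p$ zeros, then $x^1,\dots,x^d$, each followed by $p$ zeros, and
then $d(q+1)$ single dates, each followed by $p$ zeros. The pieces are more than
$p$ dates apart, so their contributions to $S$ add.

Split the single dates into $d$ groups of $q+1$. At the dates $t_0,\dots,t_q$ of
group $j$, put $\omega_0,\dots,\omega_q$ in coordinate $j$ and zero in the other
coordinates, where $\sum_l\omega_l^2=R^2$. The groups together add $R^2J$ to $S$,
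so $S(\tilde z)=S(z)+s+\delta J$. Group $j$ adds $\sum_l\omega_l\bar f_{t_l}'$ to
row $j$ of $m$. By Assumption~\ref{ass:factor}, this linear map from $\R^{q+1}$
to $\R^q$ is onto. It has a nontrivial kernel, so the sphere of radius $R$ has the
same image as the ball, and this image contains a cube with side $cR$.
\end{proof}

\section{Proofs of the propositions}

We prove Proposition~\ref{prop:key} first, since Propositions~\ref{prop:main}
and~\ref{prop:comb} rest on it.

\subsection{Proof of Proposition~\ref{prop:key}}

Fix $z$ with $|z|^2\le rL$, and write $\nu=\nu_z$ and
$\eta=H/\sqrt{\bar\varphi(z)}+e^{-L}$. Fix $s\in\cK(rL)$ and one of the monomials
$b^{(j)}$ of Lemma~\ref{lem:laplace}. Define the entire function
\[
h(\delta)=\int b^{(j)}e^{-\ip{\Gamma}{s+\delta J}}\,d\nu,
\]
and put
\[
R^2=rL/T^2,\qquad\delta_0=\kappa_2rL/T^2,\qquad
\kappa_2=1+\kappa_0(1+1/\lambda_0).
\]
Lemma~\ref{lem:range} applies for every $\delta\ge\delta_0$. All bounds below are
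uniform in $z$ and $s$.

\emph{Step 1: $|h(\delta)|\le\eta e^{CL/\log L}$ for all real
$\delta\ge\delta_0$.} If $\delta\ge L/\lambda_0$, then
$|h(\delta)|\le Ce^{-L}\le C\eta$. Suppose that $\delta_0\le\delta<L/\lambda_0$,
and define
\[
F(v)=\int e^{-\ip{\Gamma}{s+\delta J}+\ip{b}{v}}\,d\nu,\qquad
v\in\mathbb C^{d\times q}.
\]
Then $h(\delta)$ is a partial derivative of $F$ at $v=0$, of fixed order.

Take $v$ in the cube of Lemma~\ref{lem:range}, whose side is at least $c\sqrt L$,
and let $\tilde z$ be the corresponding path. We have
$|\tilde z|^2=\tau(S(\tilde z))\le CL$, and so
$|v|=|m(\tilde z)-m(z)|\le C\sqrt L$. Since $\partial\tilde z=\partial z$,
\eqref{eq:lik} gives
\[
\varphi_\vartheta(\tilde z)=\varphi_\vartheta(z)\,
e^{-\ip{\Gamma}{s+\delta J}+\ip{b}{v}}\qquad\text{for all }\vartheta\in\Theta.
\]
Therefore
$F(v)=\{\varphi_G(\tilde z)-\varphi_{\tilde G}(\tilde z)\}/\bar\varphi(z)$. Since
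$\ip{\Gamma}{s+\delta J}\ge0$, we also have
$\bar\varphi(\tilde z)\le e^{C\sqrt L}\bar\varphi(z)$. Lemma~\ref{lem:point},
applied at $\tilde z$, now shows that $|F|\le\eta e^{C\sqrt L}$ on the cube.

Let $P$ be the Taylor polynomial of $F$ at zero of degree
$n=\lceil3L/\log L\rceil$. The measure $e^{-\ip{\Gamma}{s+\delta J}}\nu$ has total
variation at most one, and $b$ is bounded. So on the cube, for large $L$,
\[
|F-P|\le\sum_{l>n}\frac{(C\sqrt L)^l}{l!}\le2\Bigl(\frac{eC\sqrt L}{n}\Bigr)^n
\le e^{-L}\le\eta.
\]
By Bernstein's inequality, a polynomial of degree $n$ that is bounded by one on
$[-1,1]$ is bounded by $(2|x|+1)^n$ at any $x\in\mathbb C$. The cube has side at
least $c\sqrt L$ and lies within $C\sqrt L$ of the origin. Applying the inequality
in each of the $dq$ coordinates gives $|P|\le C^n\eta e^{C\sqrt L}$ on the unit
polydisc. Cauchy's inequalities bound the derivatives of $P$ at zero, which agree
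with those of $F$ up to order $n$. This proves the claim.

\emph{Step 2: continuation to $\delta=0$.} Consider $w\mapsto h(\delta_0+w^2)$ on
the strip $0\le\operatorname{Im}w\le\sqrt{\delta_0}/\alpha$. On the real axis it is
bounded by $\eta e^{CL/\log L}$, by Step 1. Since
$\operatorname{Re}(\delta_0+w^2)\ge-(\operatorname{Im}w)^2$ and
$0<\ip{\Gamma}{J}\le\Lambda$, it is bounded by $Ce^{\Lambda\delta_0/\alpha^2}$ on
the whole strip. The point $w=\mathrm i\sqrt{\delta_0}$ corresponds to $\delta=0$
and lies a fraction $\alpha$ of the way across the strip. Hadamard's three lines
theorem gives
\begin{equation}\label{eq:three}
\Bigl|\int b^{(j)}e^{-\ip{\Gamma}{s}}\,d\nu\Bigr|=|h(0)|
\le e^{CL/\log L}\,\eta^{1-\alpha}\exp\Bigl(\frac{\kappa_1rL}{\alpha T^2}\Bigr),
\qquad\kappa_1=\Lambda\kappa_2.
\end{equation}

\emph{Step 3: integration over the cone.} Apply Lemma~\ref{lem:laplace} with $rL$
in place of $L$, and let $\beta_{j}$ be the function it provides for $\Phi_j$.
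Since $\nu$ has total variation at most one,
\[
\int\xi\,d\nu=\sum_j\int_{\cK(rL)}\beta_j(s)
\Bigl\{\int b^{(j)}e^{-\ip{\Gamma}{s}}\,d\nu\Bigr\}ds+O(L^Ce^{-rL}).
\]
Inserting \eqref{eq:three} and $\int|\beta_j|\le CL^C$ proves \eqref{eq:key}.
\qed

\subsection{Proof of Proposition~\ref{prop:main}}

(a) Regular functions are bounded on $\Theta$, so we may assume that $N$ is large.
Take $L=\log N$ and $\tilde G=\hat G$. Direct calculation gives
\[
\xi_G(z)-\xi_{\hat G}(z)=2\int\xi\,d\nu_z-\{\xi_G(z)+\xi_{\hat G}(z)\}\int d\nu_z.
\]
Apply Proposition~\ref{prop:key} to $\xi$ and to the constant $1$, and use
$\bar\varphi\ge\varphi_G$. On the event $H(G,\hat G)\le\epsilon_N$, we obtain
$|\xi_G(z)-\xi_{\hat G}(z)|\le Z(z)$ for all $z$, where $Z(z)=C$ for $|z|^2>rL$
and
\[
Z(z)=e^{CL/\log L}\Bigl[\Bigl(\frac{\epsilon_N}{\sqrt{\varphi_G(z)}}+\frac1N\Bigr)^{1-\alpha}
N^{\kappa_1r/(\alpha T^2)}+N^{-r}\Bigr]\quad\text{for }|z|^2\le rL.
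\]
The function $Z$ is nonrandom, and the average density of the $z_i$ is
$\varphi_G$. By Lemma~\ref{lem:hell} and the Cauchy--Schwarz inequality, the
complementary event contributes at most $C/N$. The left side of (a) is therefore
at most $\int(1+|z|^2)Z^2\varphi_G\,dz+C/N$.

The ball $|z|^2\le rL$ has volume at most $CL^{M/2}$. By Jensen's inequality,
\[
\int_{|z|^2\le rL}\Bigl(\frac{\epsilon_N}{\sqrt{\varphi_G}}+\frac1N\Bigr)^{2(1-\alpha)}
\varphi_G\,dz\le\bigl(CL^{M/2}\epsilon_N^2+2N^{-2}\bigr)^{1-\alpha}.
\]
Outside the ball we use Lemma~\ref{lem:hell}(a). Since $c_1\le1$, the left side of
(a) is at most
\begin{equation}\label{eq:rate}
e^{CL/\log L}\bigl\{N^{-(1-\alpha)+2\kappa_1r/(\alpha T^2)}+N^{-c_1r}\bigr\},
\end{equation}
and $e^{CL/\log L}=N^{o(1)}$.

With $\alpha=1/T$ and $r=1/c_1$, \eqref{eq:rate} is at most $CN^{-1+\kappa/T}$,
where $\kappa=2+2\kappa_1/c_1$. With $\alpha=1/2$ and $r=T^2/(16\kappa_1)$, it is
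at most $CN^{-\gamma_0}$, where
$\gamma_0=\frac12\min\{1/4,\,c_1/(16\kappa_1)\}$. Neither $\kappa$ nor $\gamma_0$
depends on $T$. This proves (a).

(b) The elements of $\theta$ are regular, and $|w_{i,T+1}|^2\le C(1+|z_i|^2)$. So
(a) gives
\begin{equation}\label{eq:close}
N^{-1}\sum_{i=1}^N\E(\hat y_{i,T+1}-y^*_{i,T+1})^2\le CN^{-\gamma_T}.
\end{equation}
In the random coefficient case, independence across units implies that
$y^*_{i,T+1}$ is the conditional mean of $y_{i,T+1}$ given the entire panel. Hence,
for every forecast $\tilde y_i$,
\[
\E(y_{i,T+1}-\tilde y_i)^2=\E(y_{i,T+1}-y^*_{i,T+1})^2+\E(\tilde y_i-y^*_{i,T+1})^2,
\]
and (b) follows.

(c) The average MSFE of the $y^*_{i,T+1}$ equals $\inf_g\MSFE(g;G)$ and is bounded
by $C$. The claim follows from \eqref{eq:close} and the triangle inequality in
$L^2$. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}

Let $G$ and $\tilde G$ generate panel distributions $P$ and $\tilde P$, with
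oracle forecasts $y_i^*$ and $\tilde y_i^*$. For any forecast of unit $i$, the sum
of its two regrets is at least
\begin{equation}\label{eq:twopoint}
\tfrac12\int(y_i^*-\tilde y_i^*)^2\min(dP,d\tilde P).
\end{equation}

(a) Let $G$ and $\tilde G$ be point masses on the segment, with first intercepts
$\epsilon$ apart. The oracle forecasts then differ by $\epsilon$ at every path. The
Kullback--Leibler divergence between $P$ and $\tilde P$ is
$NT\epsilon^2\Omega_{11}/2$. For $\epsilon=c/\sqrt N$ with $c$ small, Pinsker's
inequality bounds their total variation distance by $1/2$. So \eqref{eq:twopoint}
is at least $\epsilon^2/4$.

(b) Let $v=1/(4\log N)$. Under both distributions, $A_1=0$, $\mu_0=0$ and
$\Sigma_0=1$. Under $G$, let $a=0$ and $\Sigma=1+v$. Under $\tilde G$, let
$\Sigma=1$ and let $a$ be $\mathrm N(0,v)$ conditioned on $|a|\le1$. Without the
conditioning, the two models would give the same distribution of the data. The
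event $|a|>1$ has probability at most $2e^{-1/(2v)}=2N^{-2}$, so the total
variation distance between $P$ and $\tilde P$ is at most $2/N$.

The oracle forecast under $G$ is zero. Under $\tilde G$, it equals
$vy_{i1}/(1+v)+O(N^{-2})$, uniformly for $1\le y_{i1}\le2$. This event has
probability at least $c$, so \eqref{eq:twopoint} is at least $cv^2$ for large $N$.
\qed

\subsection{Proof of Proposition~\ref{prop:comb}}

Take $\tilde G=\hat G$ and, for regular $\xi$, let
$I_\xi=\int(\int\xi\,d\nu_z)^2\bar\varphi(z)\,dz$. This is bounded by $C$. On the
event $H(G,\hat G)\le\epsilon_N$, repeat the calculation leading to
\eqref{eq:rate} with $\bar\varphi$ in place of $\varphi_G$. It applies because
$\bar\varphi/2$ is itself a mixture density. We obtain
$\E I_\xi\le CN^{-\gamma_T}$.

Since $\int\xi\,d(G-\hat G)=\int(\int\xi\,d\nu_z)\bar\varphi(z)\,dz$, its square is
at most $2I_\xi$, which proves (a).

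For (b), expand the expression in braces in \eqref{eq:msfe} as a finite sum
$\sum_lc_l(z)\xi_l(\vartheta)$. The $\xi_l$ are regular and do not depend on $g$,
and $|c_l(z)|\le C\{1+g(z)^2+|z|^2\}$. For $g\in\mathcal G$, this implies
$\int c_l^2\bar\varphi\,dz\le C$. By the Cauchy--Schwarz inequality,
\[
|\MSFE(g;\hat G)-\MSFE(g;G)|\le C\sum_lI_{\xi_l}^{1/2}
\]
for all $g\in\mathcal G$ simultaneously. Squaring and taking expectations proves
(b). \qed

\end{document}
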